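# A Short Proof for Stochastic Cubic Newton with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Chayti, Doikov and Jaggi proved that the stochastic Cubic Newton method with momentum converges on non-convex problems with one sample per iteration. We give a short, self-contained proof of their main theorem. The step length and all estimation errors are measured by a single radius, and the sum of the cubed radii bounds itself along every trajectory. Probability enters only through two moving averages of centered noise, each controlled by a one-step recursion. The argument uses Taylor's formula and scalar inequalities, and quotes neither a descent theorem nor a matrix concentration inequality. It also weakens the condition on the parameters and removes a factor $\log^3 d$ from one term.

## 1 Introduction

### 1.1 Motivation

Consider the problem

$$
\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal P}\big[f_\xi(x)\big],
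$$

where $f$ may be non-convex and is seen only through sampled gradients and Hessians. Chayti, Doikov and Jaggi (2025), cited below as CDJ, feed moving averages of these samples into the Cubic Newton method of Nesterov and Polyak (2006). Their main result, Theorem 3.3, shows that no large batch is needed: order $\varepsilon^{-7/2}$ single samples bring the expected gradient norm below $\varepsilon$.

Their proof rests on two imported results. One is a descent theorem for inexact cubic steps. The other is a moment inequality for independent random matrices, which they extend to dependent ones by a remark on symmetrization. To connect the two, they unroll both error recursions and estimate the resulting double sums. This suggests a question:

> *Can the theorem be proved directly, with neither imported result and with less computation?*

| Analysis | Cubic step | Momentum bias | Hessian noise |
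|---|---|---|---|
| CDJ | quoted from Chayti et al. (2024, Thm. C.1) | unrolled recursions, double sums | adapted from Chen et al. (2012, Thm. A.1) |
| Yang et al. (2025), for a different method | two lemmas, by Young's inequality | Hessian only, potential function | Frobenius norm only |
| **This paper** | one Taylor remainder on one ball | convexity and telescoping | one Taylor expansion, spectral norm |

*Table 1: How each analysis treats the three parts of the problem.*

### 1.2 Contributions

The answer is yes. An inexact cubic step of length $r$ is easy to analyze when the gradient error is of order $r^2$ and the Hessian error is of order $r$. Momentum estimates need not be this accurate, so we enlarge $r$ to a radius $\rho$ at which they are. The convergence argument then reduces to

$$
\sum_t\rho_t^3\;\le\;\frac{12\,(f(x_0)-\inf f)}{M}+\frac56\sum_t\rho_t^3+\text{noise},
$$

where $M$ is the regularization parameter.

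- We prove the non-convex theorem of CDJ from first principles, for the same algorithm and all their admissible parameters. The whole proof is Appendix A.
- The optimization part holds for every realization of the samples and uses no assumption on the noise.
- The Hessian noise is treated directly as a martingale difference sequence, with no symmetrization.

### 1.3 Related work

We know of no proof of this theorem other than that of CDJ. We keep their insight that the cubic decrease of the objective pays for the bias of momentum.

**Second-order optimization.** Accuracy requirements tied to the step length appear in Cartis et al. (2011) and Kohler and Lucchi (2017). Wang et al. (2018) tie them to the preceding step and argue with the total decrease. Our radius turns such requirements into a definition.

**Momentum.** The transported gradient is due to Arnold et al. (2019). Its use under a Lipschitz Hessian, the separation of its error into bias and noise, and our bound on the gradient noise all follow Cutkosky and Mehta (2020). The closest later analysis is by Yang et al. (2025), who derive a one-step recursion for the cubed Frobenius norm of the Hessian error. They assume gradients of prescribed accuracy and Frobenius-norm bounds, so their results do not contain the theorem of CDJ.

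**Matrix moments.** Bounding martingale moments by expanding a power of a smooth norm is a known method; see Pinelis (2012). Smoothness of Schatten norms goes back to Tomczak-Jaegermann (1974) and Ball et al. (1994), and Huang et al. (2020) explain its use with exponent of order $\log d$. We prove the little that we need, using a trace estimate familiar from the matrix Khintchine inequality (Tropp, 2016).

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for symmetric matrices. The symbol $\mathcal O$ hides only absolute constants. Throughout, $F_0:=f(x_0)-\inf f<\infty$ and, for some $L>0$,

$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\qquad\text{for all }x,y.
$$

Second-order stationarity is measured by

$$
\mu_M(x):=\max\Big\{\|\nabla f(x)\|^{3/2},\;-\lambda_{\min}(\nabla^2f(x))^3/M^{3/2}\Big\}.
$$

### 2.1 Stochastic Cubic Newton

Given a vector $g_t$ and a symmetric matrix $H_t$, the method moves to $x_{t+1}=x_t+s_t$, where

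$$
s_t\in\arg\min_s\Big\{\langle g_t,s\rangle+\tfrac12\langle H_ts,s\rangle+\tfrac M6\|s\|^3\Big\}\tag{1}
$$

is chosen measurably. Put $r_t:=\|s_t\|$, $\varepsilon_t:=g_t-\nabla f(x_t)$ and $\Sigma_t:=H_t-\nabla^2f(x_t)$.

> **Lemma 2.1 (one step).** Let $M\ge36L$, and let $\rho$ be any number with
> $$r_t\le\rho,\qquad\|\varepsilon_t\|\le\frac{M\rho^2}{36},\qquad\|\Sigma_t\|\le\frac{M\rho}{18}.$$
> Then
> $$\mu_M(x_{t+1})\le2M^{3/2}\rho^3\qquad\text{and}\qquad f(x_t)-f(x_{t+1})\ge\frac M4r_t^3-\frac{5M}{72}\rho^3 .$$

**Noise assumptions.** As in CDJ, the samples at each iteration are independent of the past, and the following hold at every $x$.

> **Assumption 2.2 (gradient noise).** The vector $n=\nabla f_\xi(x)-\nabla f(x)$ satisfies $\mathbb En=0$ and $\mathbb E\|n\|^2\le\sigma_g^2$.

> **Assumption 2.3 (Hessian noise).** The matrix $N=\nabla^2f_\xi(x)-\nabla^2f(x)$ satisfies $\mathbb EN=0$, $\mathbb E\|N\|^2\le\sigma_h^2$, and $\|N\|\le\delta_h$ almost surely.

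### 2.2 Momentum

Fix $\alpha,\beta\in(0,1]$. For $t\ge1$, let $y_t:=x_t+\frac{1-\alpha}{\alpha}(x_t-x_{t-1})$ and

$$
g_t=(1-\alpha)g_{t-1}+\alpha\nabla f_{\xi_t^g}(y_t),\qquad
H_t=(1-\beta)H_{t-1}+\beta\nabla^2f_{\xi_t^h}(x_t).\tag{2}
$$

The samples $\xi_t^g$ and $\xi_t^h$ may coincide. We write $n_t$ and $N_t$ for the noise in the sampled gradient at $y_t$ and in the sampled Hessian at $x_t$.

## 3 Main theoretical analysis

> **Algorithm 1 (CDJ).** Start from $x_0$ and initial estimates $g_0,H_0$. For $t=0,\dots,T-1$, update the estimates by (2) if $t\ge1$, and take the step (1). Return $x_{\rm out}$, drawn uniformly from $x_1,\dots,x_T$.

**Initial noise.** The initial estimates may come from one sample or from a batch. Let

$$
\mathbb E\|\varepsilon_0\|^2\le\sigma_{g,0}^2,\qquad\mathbb E\|\Sigma_0\|^3\le\sigma_{h,0}^3 .
$$

For one sample, $\sigma_{g,0}=\sigma_g$ and $\sigma_{h,0}^3=\sigma_h^2\delta_h$ are valid choices.

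**Parameters.** We require only

$$
M\ge36L\max\{\alpha^{-2},\beta^{-1}\}.\tag{3}
$$

CDJ assume

$$
\frac{4\sqrt3\,L^{3/2}}{\alpha^3}+\frac{657L^3}{M^{3/2}\beta^3}\le\frac{M^{3/2}}{72}.
$$

This implies (3), because $72\cdot4\sqrt3>36^{3/2}$ and $72\cdot657>36^3$.

### 3.1 Momentum bounds

Average the noise with the same weights as the samples. That is, set $w_0:=\varepsilon_0$, $W_0:=\Sigma_0$ and

$$
w_t:=(1-\alpha)w_{t-1}+\alpha n_t,\qquad W_t:=(1-\beta)W_{t-1}+\beta N_t.\tag{4}
$$

The remaining errors $b_t:=\varepsilon_t-w_t$ and $B_t:=\Sigma_t-W_t$ are the biases. We convert all four quantities into lengths:

$$
u_t:=\sqrt{\frac{72\|b_t\|}{M}},\qquad v_t:=\frac{36\|B_t\|}{M},\qquad
\nu_t:=\max\bigg\{\sqrt{\frac{72\|w_t\|}{M}},\;\frac{36\|W_t\|}{M}\bigg\}.
$$

**Bias bound.** In cubic mean, the bias lengths are no larger than the steps.

> **Lemma 3.1.** Under (3), along every trajectory,
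> $$\sum_{t=0}^{T-1}u_t^3\le\sum_{t=0}^{T-1}r_t^3\qquad\text{and}\qquad\sum_{t=0}^{T-1}v_t^3\le\sum_{t=0}^{T-1}r_t^3 .$$

**Noise bound.** The next lemma does not depend on how the steps are chosen. Define

$$
\hat\sigma_h^3:=\log(2d)^{3/2}\sigma_h^3+\beta^{3/2}\delta_h^3 .
$$

> **Lemma 3.2.** Under Assumptions 2.2 and 2.3, for all $t\ge0$,
> $$\mathbb E\|w_t\|^{3/2}\le(1-\alpha)^t\sigma_{g,0}^{3/2}+\alpha^{3/4}\sigma_g^{3/2},\qquad
> \mathbb E\|W_t\|^3\le8(1-\beta)^t\sigma_{h,0}^3+\mathcal O\big(\beta^{3/2}\hat\sigma_h^3\big).$$

### 3.2 Non-convex rates

The main result comes from applying Lemma 2.1 with the radius $\rho_t:=\max\{r_t,u_t,v_t,\nu_t\}$.

> **Theorem 3.3.** Under (3), every trajectory of Algorithm 1 satisfies
> $$\sum_{t=1}^T\mu_M(x_t)\le144\sqrt M F_0+12\sum_{t=0}^{T-1}\Big[(72\|w_t\|)^{3/2}+\frac{(36\|W_t\|)^3}{M^{3/2}}\Big].\tag{5}$$
> If Assumptions 2.2 and 2.3 also hold, then
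> $$\mathbb E\mu_M(x_{\rm out})=\mathcal O\bigg(\frac{\sqrt MF_0}{T}+\frac{\sigma_{h,0}^3}{M^{3/2}\beta T}+\frac{\sigma_{g,0}^{3/2}}{\alpha T}+\frac{\beta^{3/2}\hat\sigma_h^3}{M^{3/2}}+\alpha^{3/4}\sigma_g^{3/2}\bigg).\tag{6}$$

**Comparison with the statement in CDJ.** Their main text and their proof differ in three places, and we follow the proof each time. Appendix B shows that each literal reading of the main text is false.

1. Their pseudocode allows the output $x_0$. Their proof averages over $x_1,\dots,x_T$.
2. They introduce $\sigma_{h,0}$ through a second moment. Their proof uses $\mathbb E\|\Sigma_0\|^3\le\sigma_{h,0}^3$.
3. Their theorem prints $\sigma_h^3$ as shorthand for the quantity $\tilde\sigma_h^3(\beta)$ in their Lemma 3.2, which is of order $\log(d)^{3/2}\sigma_h^3+\log(d)^3\beta^{3/2}\delta_h^3$ for $d\ge2$. Our $\hat\sigma_h^3$ is, up to a constant, the same quantity without the factor $\log(d)^3$.

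Their tuned rate follows by substitution.

> **Corollary 3.4.** Suppose $a_g:=\sigma_{g,0}/\sigma_g\le1$, $a_h:=\sigma_{h,0}/\sigma_h\le1$ and $M\ge100L$. Take $\alpha=\max\{a_g^{6/7}T^{-4/7},10\sqrt{L/M}\}$ and $\beta=\max\{a_h^{6/5}T^{-2/5},46L/M\}$. Under Assumptions 2.2 and 2.3,
> $$\mathbb E\mu_M(x_{\rm out})=\mathcal O\bigg(\frac{\sqrt MF_0}{T}+\frac{L^{3/2}\hat\sigma_h^3}{M^3}+\frac{L^{3/8}\sigma_g^{3/2}}{M^{3/8}}+\frac{a_g^{9/14}\sigma_g^{3/2}}{T^{3/7}}+\frac{a_h^{9/5}\hat\sigma_h^3}{M^{3/2}T^{3/5}}\bigg).$$

For a fixed problem and $M=100LT^{8/7}$, the right-hand side decays as $T^{-3/7}$. This gives the complexity $\varepsilon^{-7/2}$ for the expected gradient norm.

## 4 Discussion and Limitations

**Other noise models.** Since (5) is deterministic, changing the noise model affects only Lemma 3.2. For example, the almost sure bound in Assumption 2.3 is used only through $\mathbb E\|N\|^3\le\sigma_h^2\delta_h$, so this third-moment condition suffices.

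**Scope.** Like CDJ, we use constant parameters and exact solutions of (1). We do not treat their convex extension or their other momentum variants. The numerical constants are not optimized.

## 5 Conclusion

Once the errors are expressed as lengths, the convergence of Cubic Newton with momentum follows from one inequality for a sum of cubes. The only probabilistic work left is to bound two moving averages of centered noise.

## Appendix A. Proofs of the main results

### A.1 One cubic step

**Proof of Lemma 2.1.** Drop the index $t$ and let $q(z):=\langle g,z\rangle+\frac12\langle Hz,z\rangle$. The function $\frac M6\|z\|^3$ has gradient $\frac M2\|z\|z$ and Hessian at most $M\|z\|I$. The first- and second-order necessary conditions at the minimizer $s$ therefore give

$$
\nabla q(s)=-\tfrac M2rs,\qquad H\succeq-MrI.\tag{7}
$$

Comparing $s$ with $-s$ in (1) gives $\langle g,s\rangle\le0$. Hence

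$$
q(s)=\tfrac12\langle g,s\rangle+\tfrac12\langle\nabla q(s),s\rangle\le-\tfrac M4r^3 .
$$

The remainder $e(z):=f(x+z)-f(x)-q(z)$ has $e(0)=0$ and $\|\nabla e(0)\|\le M\rho^2/36$. On the ball $\|z\|\le\rho$, which contains $s$,

$$
\|\nabla^2e(z)\|\le\|\Sigma\|+L\rho\le M\rho/12 .
$$

Integrating from $0$ to $s$ gives $\|\nabla e(s)\|\le M\rho^2/9$ and $e(s)\le(\frac1{36}+\frac1{24})M\rho^3=\frac5{72}M\rho^3$. Adding the bounds for $q$ and $e$, we get

$$
f(x+s)-f(x)\le-\tfrac M4r^3+\tfrac{5M}{72}\rho^3,\qquad
\|\nabla f(x+s)\|\le M\rho^2,\qquad
\nabla^2f(x+s)\succeq-\tfrac{13}{12}M\rho I .
$$

Since $(13/12)^3<2$, both claims follow. ∎

### A.2 Momentum bounds

**Proof of Lemma 3.1.** We have $b_0=0$ and $B_0=0$. Subtracting (4) from (2) gives

$$
\begin{aligned}
b_{t+1}&=(1-\alpha)b_t+\big[(1-\alpha)\nabla f(x_t)+\alpha\nabla f(y_{t+1})-\nabla f(x_{t+1})\big],\\
B_{t+1}&=(1-\beta)B_t+(1-\beta)\big[\nabla^2f(x_t)-\nabla^2f(x_{t+1})\big].
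\end{aligned}
$$

Expand the first bracket around $x_{t+1}=(1-\alpha)x_t+\alpha y_{t+1}$. The constant and linear terms cancel, so by (3) its norm is at most

$$
\frac L2\Big(1-\alpha+\frac{(1-\alpha)^2}{\alpha}\Big)r_t^2\le\frac{Lr_t^2}{2\alpha}\le\frac{\alpha Mr_t^2}{72}.
$$

The second bracket has norm at most $Lr_t\le\beta Mr_t/36$. Thus

$$
u_{t+1}^2\le(1-\alpha)u_t^2+\alpha r_t^2,\qquad v_{t+1}\le(1-\beta)v_t+\beta r_t .
$$

By convexity of $a\mapsto a^{3/2}$ and $a\mapsto a^3$ on $[0,\infty)$,

$$
u_{t+1}^3-u_t^3\le\alpha(r_t^3-u_t^3),\qquad v_{t+1}^3-v_t^3\le\beta(r_t^3-v_t^3).
$$

Sum over $0\le t<T$. The left-hand sides add up to $u_T^3\ge0$ and $v_T^3\ge0$. ∎

**Proof of Lemma 3.2.** *Gradient.* The vector $n_t$ is centered given the past, so $\mathbb E\|w_t\|^2\le(1-\alpha)^2\mathbb E\|w_{t-1}\|^2+\alpha^2\sigma_g^2$. By induction,

$$
\mathbb E\|w_t\|^2\le(1-\alpha)^{2t}\sigma_{g,0}^2+\alpha\sigma_g^2 .
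$$

The first claim follows because $a\mapsto a^{3/4}$ is concave and subadditive.

*Hessian.* We run a similar recursion for a smooth substitute of $\|X\|^3$. Let $p$ be the least even integer with $p\ge\max\{4,\log_2d\}$, so that $d^{1/p}\le2$. For symmetric $X$, put $\tau(X):=\operatorname{tr}X^p$ and $\Phi(X):=\tau(X)^{3/p}$. Then

$$
\|X\|^3\le\Phi(X)\le8\|X\|^3 .
$$

The function $\Phi$ is smooth away from $0$ and positively homogeneous of degree three. It is therefore $C^2$, with first and second derivatives vanishing at $0$.

Take $X\ne0$ with eigenvalues $\lambda_i$, and write a symmetric matrix $Y$ in an orthonormal eigenbasis of $X$. Then

$$
D^2\tau(X)[Y,Y]=p\sum_{k=0}^{p-2}\sum_{i,j}\lambda_i^k\lambda_j^{p-2-k}Y_{ij}^2
\le p^2\sum_{i,j}\lambda_i^{p-2}Y_{ij}^2
\le4p^2\,\tau(X)^{1-2/p}\|Y\|^2 .
$$

The first inequality is weighted AM–GM together with $Y_{ij}=Y_{ji}$. The second uses $\sum_jY_{ij}^2\le\|Y\|^2$ and Hölder's inequality $\sum_i\lambda_i^{p-2}\le d^{2/p}\tau(X)^{1-2/p}$. Since $a\mapsto a^{3/p}$ is concave, the chain rule gives

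$$
D^2\Phi(X)[Y,Y]\le\tfrac3p\,\tau(X)^{3/p-1}D^2\tau(X)[Y,Y]\le24p\,\|X\|\,\|Y\|^2 .
$$

By Taylor's formula, for all symmetric $A$ and $Y$,

$$
\Phi(A+Y)\le\Phi(A)+D\Phi(A)[Y]+12p\,(\|A\|+\|Y\|)\|Y\|^2 .
$$

Take $A=(1-\beta)W_{t-1}$ and $Y=\beta N_t$, and condition on the past. The linear term has mean zero. With $\kappa:=12p\beta\sigma_h^2$, we obtain

$$
\mathbb E[\Phi(W_t)\mid\text{past}]\le\Phi(A)+\beta\kappa\big(\|A\|+\beta\delta_h\big)
\le(1+\beta)\Phi(A)+\beta\big(2\kappa^{3/2}+\beta^3\delta_h^3\big),
$$

where we used $\kappa a\le a^3+\kappa^{3/2}$ for $a=\|A\|$ and $a=\beta\delta_h$. By homogeneity, $(1+\beta)\Phi(A)\le(1-\beta)\Phi(W_{t-1})$. Induction now gives

$$
\mathbb E\|W_t\|^3\le\mathbb E\Phi(W_t)\le8(1-\beta)^t\sigma_{h,0}^3+2\kappa^{3/2}+\beta^3\delta_h^3 .
$$

This is the second claim, since $p=\mathcal O(\log(2d))$. ∎

### A.3 Non-convex convergence

**Proof of Theorem 3.3.** The radius $\rho_t=\max\{r_t,u_t,v_t,\nu_t\}$ is admissible in Lemma 2.1, because $\|\varepsilon_t\|\le M(u_t^2+\nu_t^2)/72$ and $\|\Sigma_t\|\le M(v_t+\nu_t)/36$. Let all sums run over $0\le t<T$. Bound $\rho_t^3$ by the sum of the four cubes, apply Lemma 3.1, and then sum the descent inequality of Lemma 2.1:

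$$
\sum\rho_t^3\;\le\;3\sum r_t^3+\sum\nu_t^3\;\le\;\frac{12F_0}{M}+\frac56\sum\rho_t^3+\sum\nu_t^3 .
$$

Hence $\sum\rho_t^3\le72F_0/M+6\sum\nu_t^3$, and the bound $\mu_M(x_{t+1})\le2M^{3/2}\rho_t^3$ gives (5).

For (6), divide (5) by $T$, take expectations, and use Lemma 3.2 with $\sum(1-\alpha)^t\le1/\alpha$ and $\sum(1-\beta)^t\le1/\beta$. ∎

**Proof of Corollary 3.4.** The chosen $\alpha,\beta$ lie in $(0,1]$ and satisfy (3). In the denominators of (6), bound each maximum below by its first entry. In the numerators, bound each power of a maximum by the sum of the powers of its entries. Finally, use $\sigma_h^3=\mathcal O(\hat\sigma_h^3)$. ∎

## Appendix B. On the form of the statement

The examples below justify the three readings in Section 3.2 and are not used in the proof. In each of them $M=\alpha=1$ and $f$ is quadratic. We may therefore take $L$ small enough for the condition of CDJ to hold.

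**The output cannot include $x_0$.** Let $f(x)=\lambda x^2/2$ with no noise, and let $x_0=\lambda^{-1/2}$. Then $F_0=1/2$, while $\mu_1(x_0)=\lambda^{3/4}$ is unbounded.

**Second moments of the Hessian noise do not suffice.** Let $d=1$, $x_0=0$, $\delta\ge1$ and $f_\xi(x)=\frac\delta4x^2-\xi\cos x$. Here $\xi=\pm\delta$ with probability $1/(2\delta^2)$ each, and $\xi=0$ otherwise. Then $F_0=0$, $\sigma_g=\sigma_h=1$ and $\delta_h=\delta$.

If the initial sample is $-\delta$, then $g_0=0$, $H_0=-\delta/2$ and $|x_1|=\delta$. Hence $\mathbb E\mu_1(x_1)\ge2^{-5/2}\delta$. For $T=1$ and $\beta=\delta^{-3/4}$, the second-moment value $\sigma_{h,0}=1$ would make the right-hand side of (6) only $\mathcal O(\delta^{3/4})$.

With exact initial estimates, $T=2$ and $\beta=1$, the same event occurs one step later. So the term with $\delta_h$ cannot be dropped either.

**Some dependence on $d$ is necessary.** Let $x_0=0$, let $\xi$ be uniform on $[0,2\pi]^d$, and let

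$$
f_\xi(x)=\tfrac14\|x\|^2-d^{-2}\sum_{i=1}^d\cos\big(d\,x^{(i)}+\xi^{(i)}\big).
$$

With one initial sample, $F_0=0$ and we may take $\sigma_g=\sigma_{g,0}=d^{-1/2}$ and $\sigma_h=\sigma_{h,0}=\delta_h=1$. The Hessian noise is diagonal. Its diagonal entries, over all coordinates and times, are independent cosines of uniform angles.

Fix an even $T$ and let $d\to\infty$. With probability tending to one, some coordinate has noise at most $-3/4$ at every time $t<T$. On this event $\lambda_{\min}(H_t)\le-1/4$, so $r_t\ge1/4$ by (7). Of any two consecutive iterates, one then has norm at least $1/8$, and hence $\mu_1\ge1/64$. It follows that $\liminf_{d\to\infty}\mathbb E\mu_1(x_{\rm out})\ge1/128$.

For $\beta=T^{-1/2}$, a dimension-free version of (6) would bound this limit by $\mathcal O(T^{-1/2})$, which is false for large $T$.
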